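# Uneven Quantiles Beat the 1/Q Barrier for Concave ROC and PR Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

ROC and Precision-Recall (PR) curves can be reconstructed from two short tables, each listing $Q$ quantiles of the scores of one class. Xu and Cormode showed that evenly spaced quantiles give Area Error $O(1/Q)$ for the ROC curve. We ask which quantiles the tables should contain. For concave ROC curves, which include those of all calibrated classifiers, even spacing is polynomially suboptimal. It forces error $\Omega(1/Q)$ on every reconstruction method, whereas explicit, data-independent uneven levels achieve $O(Q^{-4/3})$, and no levels do better. With $M$ negative and $N$ positive quantiles, the optimal error is $\Theta((MN)^{-2/3}+M^{-2}+N^{-2})$. For the PR curve at class ratio $r\le1$, it is $\Theta(Q^{-4/3}+\min\{1/Q,\,1/(rQ^2)\})$, so class imbalance has no asymptotic cost until $r$ falls below $Q^{-2/3}$. The estimator merges the two tables and takes a convex hull. It needs no smoothness of the score distributions, and its ROC guarantee degrades only additively with sampling and privacy noise.

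## 1 Introduction

Quantile tables are a convenient way to describe scores that cannot be shared. A registry of cases and a cohort of controls can each publish one without communicating, and anyone can then estimate how well the score separates the groups. Xu and Cormode [17] base their federated evaluation method on such tables. They take $Q$ evenly spaced quantiles of each class, interpolate the two distribution functions, and measure the Area Error (AE) of the resulting curves. They prove $O(1/Q)$ for the ROC curve. For the PR curve with Lipschitz score distributions they prove $\tilde O(1/Q)$, weakening to $\tilde O(1/(Qr))$ when the class ratio $r=n^+/n^-$ is small.

The rate $1/Q$ looks final, since a table determines its own distribution function no more accurately than that. The two tables together, however, contain more information. Comparing one negative quantile with one positive quantile reveals whether a particular point of ROC space lies below the curve. The tables therefore classify all $Q^2$ points of a product grid.

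If the curve is concave, then everything in the convex hull of the points below it is also below it. An even grid makes poor use of this fact, because it contains long empty diagonal strips of width about $1/Q$. We show that bending the spacing along one axis removes the obstruction.

**Contributions.**

1. We construct levels with ROC Area Error $O((MN)^{-2/3}+M^{-2}+N^{-2}+\beta)$ for every concave curve, where $\beta$ is the rank error of the quantiles (Theorem 5.3).
2. We bound the PR Area Error by $O(Q^{-4/3}+\min\{1/Q,1/(rQ^2)\})$, with no logarithmic factors (Theorem 5.4).
3. We prove matching lower bounds for exact tables, over all fixed choices of levels and all estimators (Theorems 6.2 and 6.3).
4. We show that the error returns to $\Omega(1/Q)$ if the levels are even, if concavity is dropped, or if one class is described by two separate tables (Theorem 6.4).

**Outline.** Sections 2 and 3 cover earlier work and definitions. Section 4 presents the method. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats extensions and limitations, and Section 8 concludes.

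## 2 Related Work

The closest work is that of Xu and Cormode [17], from which we take the class-wise quantile summaries and the error measure. Their analysis does not assume concavity, and it neither optimizes the levels nor gives lower bounds. Cormode and Markov [4] estimate the scalar AUC from $B$ buckets shared by both classes, with error $O(1/B)$ in general and $O(1/B^2)$ under smoothness. Van den Hout [14] and Xu and Tan [16] bound the AUC from known operating points or shared bins. Shared thresholds supply exact points of the ROC curve. Separate tables, in general, supply none.

The ROC convex hull is due to Provost and Fawcett [10]. We apply it to grid points known to lie below the curve.

In convex geometry, the hull of $n$ random points in a smooth planar body misses area of order $n^{-2/3}$ [11]. Similar behavior holds for randomly moved lattices [3] and for the integer points of a large disc [1, 2]. The exponent already appears in van der Corput's lattice point bound [15]. That regular grids are poor designs for boundary estimation is also classical [8].

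Our points must form a Cartesian product, which cannot be rotated or perturbed pointwise, and one product must serve all concave curves, including those with corners and straight pieces. De Carufel et al. [5] study convex polygons in such products, with the different aim of counting vertices. Our use of the flatness theorem on empty caps follows Bárány and Larman [2]. The cap-switching argument in Theorem 6.2 is in the style of Schmidt [13].

## 3 Preliminaries

We write $x\lesssim y$ for $x\le Cy$ with an absolute constant $C$. A number is *dyadic* if it equals $2^j$ for some integer $j$.

### 3.1 Concave ROC Curves and Area Error

Scores $S$ lie in $[0,1]$, and neither class distribution has atoms. Section 7 deals with ties. The false and true positive rates are $F(s)=\Pr[S>s\mid y=0]$ and $T(s)=\Pr[S>s\mid y=1]$. We parametrize both curves by the recall $t$:
$$\varphi(t)=\min\{F(s):T(s)\ge t\},\qquad P(t)=\frac{rt}{rt+\varphi(t)} .$$

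The ROC curve is **concave** when $\varphi$ is convex. This holds when the probability of a positive label is nondecreasing in the score [6], and hence for every calibrated score and its increasing transforms. In that case $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$. Writing $\varphi'$ for the left derivative, we have for $0<t<1$
$$\varphi(t)\le t,\qquad \varphi(t)\le t\varphi'(t),\qquad \varphi'(t)\le \frac1{1-t}. \tag{1}$$

The **Area Errors** of estimates $\hat\varphi$ and $\hat P$ are
$$\mathrm{AE}_{\rm ROC}=\int_0^1|\varphi-\hat\varphi|\,dt,\qquad \mathrm{AE}_{\rm PR}=\int_0^1|P-\hat P|\,dt .$$
In [17] the first integral is taken along the other axis. For monotone curves, both versions equal the area between the curves.

### 3.2 Quantile Tables

Fix finite sets of *levels* $A,B\subset[0,1]$. The **exact tables** list
$$q^-(a)=\min\{s:F(s)\le a\}\quad(a\in A),\qquad q^+(b)=\max\{s:T(s)\ge b\}\quad(b\in B).$$
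Some threshold has both $F(s)\le a$ and $T(s)\ge b$ exactly when $q^-(a)\le q^+(b)$. Thus
$$q^-(a)\le q^+(b)\iff\varphi(b)\le a. \tag{2}$$
Approximate tables have **rank error $\beta$** if $|F(q^-(a))-a|\le\beta$ and $|T(q^+(b))-b|\le\beta$ at all levels.

### 3.3 Lattice-Free Convex Sets

**Flatness theorem** (Hurkens [7]). *Let $C\subset\mathbb R^2$ be a compact convex set whose interior is nonempty and contains no integer point. Then for some $(p,k)\in\mathbb Z^2\setminus\{0\}$, the function $ky-px$ varies by at most $1+2/\sqrt3<3$ on $C$.*

## 4 ROC and PR Curves from Uneven Quantiles

### 4.1 Choosing the Levels

The basic object is the *ruler*
$$\Gamma(w,m)=\Big\{w\big(\sqrt{1+3i/m}-1\big):i=0,\dots,m\Big\}.$$
It runs from $0$ to $w$, with gaps that shrink steadily and never exceed $3w/(2m)$. We overlay rulers of different widths to handle steep and flat parts of the curve. Let $M,N\ge2$ and $\rho\le1$ be dyadic.

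**Negative levels.** For dyadic $w\le1$, put $\mu(w)=\min(w/\rho,\rho/w)^{1/4}$. The set $A_\rho(M)$ consists of $1$ and all rulers $\Gamma(w,\lceil M\mu(w)\rceil)$ with $M\mu(w)\ge1$.

**Positive levels.** For each dyadic $\tau\in[N^{-2},1]$, divide both $[0,\tau]$ and $[1-\tau,1]$ into $\lceil N\tau^{1/4}\rceil$ equal steps. Each step has length at most $\tau^{3/4}/N$. The set $B(N)$ consists of all the endpoints.

Summing geometric series gives $|A_\rho(M)|=O(M)$ and $|B(N)|=O(N)$. For the ROC curve we use $\rho=1$. For the PR curve we use the largest dyadic $\rho\le\min(r,1)$, treating $r$ as public. The union of these two sets serves both curves.

### 4.2 Curve Approximation via the Convex Hull

**Algorithm 1.**

1. The holder of the negatives reports $q^-(a)$ for $a\in A$. The holder of the positives reports $q^+(b)$ for $b\in B$.
2. Call $(b,a)\in B\times A$ *certified* if $q^-(a)\le q^+(b)$. The points $(0,0)$ and $(1,1)$ are also certified.
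3. Output the largest convex function $\hat\varphi$ on $[0,1]$ with $\hat\varphi(b)\le a$ at every certified point, and $\hat P(t)=rt/(rt+\hat\varphi(t))$.

The function $\hat\varphi$ is convex, nonnegative and zero at $0$, so it is nondecreasing. For exact tables and convex $\varphi$, (2) gives $\hat\varphi\ge\varphi$. The estimate then never overstates performance.

**Cost.** With $M=N=Q$, each holder sends $O(Q)$ scores once. Only the smallest certified $a$ matters for each $b$, so the hull takes $O(Q\log Q)$ time.

**Privacy.** Steps 2 and 3 are post-processing, so they inherit any differential privacy guarantee of the tables.

## 5 Analysis of Area Error

We change coordinates so that a piece of the grid becomes the integer lattice. The uneven ruler then makes the curve strongly convex, even where it was straight. We bound the area missed by the lattice hull of such a curve and sum over the pieces.

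### 5.1 Lemmas for Lattice Hulls

**Lemma 5.1.** *Let $I$ be a compact interval with integer endpoints, and let $\sigma,\lambda>0$. Let $G$ be continuous on $I$, with $G(x)-\lambda x^2/2$ convex and $\sigma\le G'\le4\sigma$ in the interior. Let $H$ be the largest convex function on $I$ with $H(n)\le\lceil G(n)\rceil$ at all integers $n\in I$. Then*
$$\int_I(H-G)\lesssim\sigma\lambda^{-2/3}+\sigma+\sigma^{-1}.$$

*Proof.* The region between $G$ and $H$ is covered by lattice-free caps. We group the caps by the rational direction in which they are thin.

Note that $H\ge G$. Let $K=\{(x,y):x\in I,\ y\ge G(x)\}$. For interior $x$ with $H(x)>G(x)$, take a supporting line $L_x$ of $H$ at $x$. Let $C_x$ be the part of $K$ on or below $L_x$, and let $J_x\ni x$ be its projection to $I$.

Every integer point of $K$ lies on or above the graph of $H$, so none is interior to $C_x$. The flatness theorem assigns to $x$ a pair $(p,k)\ne0$, with $k\ge0$, whose linear form varies by less than $3$ on $C_x$. Put $d=6(1+1/\sigma)$.

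*(1) Ends and short caps.* Everywhere $H-G\le1+4\sigma$. Points within $d$ of an end of $I$ therefore contribute at most $2d(1+4\sigma)$.

At any other point with $|J_x|<d$, we have $L_x<G$ at $x\pm d$. Hence
$$H(x)-G(x)\le\tfrac12\big(G(x+d)+G(x-d)\big)-G(x).$$
The right side is nonnegative, and its integral telescopes to at most $2\sigma d^2$. Both contributions are $\lesssim\sigma+\sigma^{-1}$.

For all remaining $x$ we have $|J_x|\ge d>3$, which forces $k\ge1$. The graph of $G$ over $J_x$ lies in $C_x$, so its mean slope is within $3/(kd)\le\sigma/2$ of $p/k$. Thus $0<p/k<5\sigma$, and each $k$ occurs with at most $5\sigma k$ values of $p$.

*(2) Large denominators.* The vertical segment from $G(x)$ to $H(x)$ lies in $C_x$, so $H(x)-G(x)\le3/k$. Also $|I|\le3\sigma/\lambda$. The points with $k>\lambda^{-1/3}$ therefore contribute at most $9\sigma\lambda^{-2/3}$.

*(3) Small denominators.* Fix $(p,k)$ and put $Y=3/k$. Apply an area-preserving shear and translation so that height is measured by $y-px/k$ and the lowest point of $K$ has height $0$. Let $\ell(y)$ be the length of the horizontal section of $K$ at height $y$. Strong convexity gives $\ell(y)\le2\sqrt{2y/\lambda}$, and $\ell$ is eventually constant.

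Consider a point of $C_x$ at height $y\ge Y$, where $x$ is assigned $(p,k)$. It cannot be the midpoint of two points of $K$ at heights $y\pm Y$. Otherwise one of the two would lie on or below $L_x$, and height would vary by at least $Y$ on $C_x$.

These midpoints fill an interval of length $\frac12(\ell(y-Y)+\ell(y+Y))$ inside the section at height $y$. So the union of the caps assigned $(p,k)$ has area at most
$$\int_0^Y\ell+\int_Y^\infty\Big(\ell(y)-\frac{\ell(y-Y)+\ell(y+Y)}2\Big)dy=\frac12\int_0^{2Y}\ell\lesssim k^{-3/2}\lambda^{-1/2}.$$
Summing over $p$ and over $k\le\lambda^{-1/3}$ gives at most a constant times
$$\sigma\lambda^{-1/2}\sum_{k\le\lambda^{-1/3}}k^{-1/2}\lesssim\sigma\lambda^{-2/3}.\qquad\square$$

A *cell* is an interval $(b',b]$ between consecutive elements of $B$. A *run* is a union of consecutive cells.

**Lemma 5.2.** *Let $U$ be a run contained in the span of an arithmetic progression in $B$ with step $h$. Let $\psi\ge0$ be continuous, convex and nondecreasing on the closure $\bar U$. Suppose that:*

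- *every $(b,a)\in(B\cap\bar U)\times A$ with $a\ge\psi(b)$ is certified;*
- *$A$ contains $\Gamma(w,m)$;*
- *for some $u>0$, the right endpoint $b$ of each cell of $U$ has $u\le\psi'(b)\le2u$ and $\psi(b)\le w$.*

*Then*
$$\int_U(\hat\varphi-\psi)_+\lesssim\Big(\frac{w^4h^2}{um^2}\Big)^{1/3}+uh^2+\frac{w^2}{um^2}. \tag{3}$$

*Proof.* Let $t$ lie in a cell $(b',b]$ of $U$. Rounding $\psi(b)$ up to the ruler gives
$$\hat\varphi(t)\le\hat\varphi(b)\le\psi(b)+\frac{3w}{2m}\le\psi(t)+2uh+\frac{3w}{2m}.$$
Remove the first cell of $U$. Shrink the closure of the rest to the largest interval $[t_0,t_0+nh]$ with endpoints in the progression, discarding everything if there is none. The discarded length is at most $3h$. Its contribution is $\lesssim uh^2+hw/m$, which the last two terms of (3) cover by the AM–GM inequality.

On the remaining interval, $u\le\psi'\le2u$. The convex increasing map
$$\chi(f)=\frac m3\big((1+f/w)^2-1\big)$$
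sends the ruler to $\{0,\dots,m\}$. On $[0,w]$ its derivative lies between $2m/(3w)$ and $4m/(3w)$, and $\chi''=2m/(3w^2)$.

Let $G(x)=\chi(\psi(t_0+hx))$. Both factors of $G'=\chi'(\psi)\cdot h\psi'$ are positive and nondecreasing, and the first grows at rate at least $uh\chi''$. So $G$ satisfies the hypotheses of Lemma 5.1 with
$$\sigma=\frac{2muh}{3w},\qquad\lambda=\frac{2mu^2h^2}{3w^2}.$$

The function $\chi(\hat\varphi(t_0+hx))$ is convex, and by certification it is at most $\lceil G\rceil$ at integers. It is therefore at most $H$, which gives $(\hat\varphi-\psi)_+\le\frac{3w}{2m}(H-G)$. Multiplying the bound of Lemma 5.1 by $wh/m$ yields (3). $\square$

### 5.2 Bounding the Area Error of the ROC Curve

**Theorem 5.3 (ROC upper bound).** *Suppose the ROC curve is concave, $A\supseteq A_1(M)$, $B=B(N)$, and the tables have rank error $\beta$. Then Algorithm 1 satisfies*
$$\mathrm{AE}_{\rm ROC}\lesssim(MN)^{-2/3}+M^{-2}+N^{-2}+\beta .$$

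*Proof.* We absorb the rank error by shifting the curve, and then group cells by slope. We may assume $0<\beta\le1/8$. Larger values are trivial, and the case $\beta=0$ follows by letting $\beta\downarrow0$.

*(1) Shifting the curve.* Suppose $q^-(a)\le q^+(b)$. At the threshold $q^+(b)$ we have $T\ge b-\beta$ and $F\le a+\beta$. So the convex function $\varphi((t-\beta)_+)-\beta$ lies below every certified point, and hence below $\hat\varphi$. This gives $\int(\varphi-\hat\varphi)_+\le2\beta$.

For the other direction, put $\gamma=2\beta$ and define $\psi(t)=\varphi(t+\gamma)+\gamma$ on $[0,1-2\gamma]$. If $a\ge\psi(b)$, then some $s$ has $T(s)>b+\beta$ and $F(s)<a-\beta$. Hence $q^-(a)<s<q^+(b)$, and $(b,a)$ is certified. By (1),
$$\psi\le1,\qquad\psi\le\gamma+\psi',\qquad\psi'(t)\le\frac2{1-t}.$$
Since $\int(\psi-\varphi)\le2\gamma$, it remains to bound $\int(\hat\varphi-\psi)_+$.

*(2) The two extremes.* Let $\delta$ be the least dyadic number that is at least $\max(2\gamma,N^{-2})$. Then $1-\delta\in B$, and we discard $[1-\delta,1]$ at cost $\delta$.

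Let $\kappa=\max(\gamma,M^{-2})$. A cell $(b',b]$ with $\psi'(b)\le\kappa$ has $\psi(b)\le2\kappa$. All dyadic numbers in $[M^{-4},1]$ are levels, so $\hat\varphi\le4\kappa$ on this cell. Such cells cost at most $4\kappa$ in total.

*(3) Slope classes.* Assign each remaining cell the dyadic $u$ with $u\le\psi'(b)<2u$. The cells with a given $u$ form a run. Since $2u>\kappa$, their right endpoints satisfy $\psi(b)\le4u$. They also satisfy $1-b\le2/u$.

For $u\le4$, apply Lemma 5.2 with $h=1/N$, $w=\min(1,4u)$ and $m\ge Mw^{1/4}$. The run contributes
$$\lesssim u^{5/6}(MN)^{-2/3}+uN^{-2}+u^{1/2}M^{-2}.$$

For $u>4$, put $\tau=4/u\ge2\delta$. Since $1-\tau\in B$, the run lies in $[1-\tau,1]$. Apply Lemma 5.2 with $h\le\tau^{3/4}/N$, $w=1$ and $m=M$. The run contributes
$$\lesssim u^{-5/6}(MN)^{-2/3}+u^{-1/2}N^{-2}+u^{-1}M^{-2}.$$
Both bounds sum geometrically over dyadic $u$. $\square$

### 5.3 Bounding the Area Error of the PR Curve

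**Theorem 5.4 (PR upper bound).** *Suppose the ROC curve is concave and the tables are exact. Let $\rho$ be the largest dyadic number at most $\min(r,1)$, let $A\supseteq A_\rho(Q)$, and let $B=B(Q)$. Then*
$$\mathrm{AE}_{\rm PR}\lesssim Q^{-4/3}+\min\Big\{\frac1Q,\frac1{rQ^2}\Big\}.$$

*Proof.* The PR error is a weighted ROC error. Since $\hat\varphi\ge\varphi$,
$$0\le P-\hat P\le\frac{rt\,(\hat\varphi-\varphi)}{(rt+\varphi)^2}\le4W\,(\hat\varphi-\varphi),\qquad W(t)=\frac{\rho t}{(\rho t+\varphi(t))^2}. \tag{4}$$
The last inequality uses $\rho\le r<2\rho$ when $r<1$, and $\varphi\le t$ when $r\ge1$. We discard $[0,Q^{-2}]$ and $[1-Q^{-2},1]$ at cost $2Q^{-2}$.

*(1) A bound of $O(1/Q)$ for every $r$.* By convexity, $\varphi(t)/t$ and $\hat\varphi(t)/t$ are nondecreasing, so $P$ and $\hat P$ are nonincreasing. On a cell $(b',b]$,
$$P(t)-\hat P(t)\le[P(b')-P(b)]+[P(b)-\hat P(b)].$$
Cells have length at most $1/Q$, so the first bracket contributes at most $1/Q$ in total.

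For the second, let $w$ be the least dyadic number that is at least $\max(\varphi(b),\rho b)$, and put $z=w/(\rho b)\ge1$. If $z>Q^2$, then $\varphi(b)>\rho bQ^2/2$. This forces $r<1$ and $P(b)\le4Q^{-2}$. Otherwise $A$ contains a ruler $\Gamma(w,m)$ with $m\ge Q(b/z)^{1/4}$, and (4) gives
$$P(b)-\hat P(b)\lesssim\frac{\rho b}{w^2}\cdot\frac wm=\frac1{zm}\le\frac{b^{-1/4}}Q.$$
Since $t^{-1/4}$ is integrable, the total is $O(1/Q)$. This proves the theorem for $r<1/Q$.

*(2) The case $r\ge1/Q$.* Now every dyadic $w\in[\rho Q^{-4},1]$ has a ruler. Split the remaining recalls into $O(\log Q)$ blocks $[\tau/2,\tau]$ and $[1-\tau,1-\tau/2]$, with $\tau\le1/2$ dyadic. Put $\theta=\tau$ for blocks of the first kind and $\theta=1$ for the second.

Each block is a union of cells and lies in the span of a progression in $B$ with some step $h$. On the block,
$$\theta/2\le t\le\theta,\qquad\varphi'\le2\theta/\tau,\qquad h\le\tau^{3/4}/Q,\qquad W\le2/(\rho\theta).$$

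A cell with $\varphi'(b)\le\rho Q^{-2}$ has $\varphi(b)\le\rho\theta Q^{-2}$, and the latter number is a level. So $P-\hat P\lesssim Q^{-2}$ on that cell.

Assign every other cell the dyadic $v\ge Q^{-2}$ with $\rho v\le\varphi'(b)<2\rho v$. By (1), $\varphi(b)\le2\rho v\theta$. We use Lemma 5.2 with $\psi=\varphi$ and $u=\rho v$.

*Subcase (a): $v<1$.* Take $w=2\rho v\theta$, so that $m\ge Q(v\theta)^{1/4}$. Multiplying (3) by $1/(\rho\theta)$, the run with this $v$ contributes
$$\lesssim v\theta^{1/3}(h/m)^{2/3}+\frac{vh^2}\theta+\frac{v\theta}{m^2}\lesssim v^{5/6}\tau^{1/2}Q^{-4/3}+v^{1/2}Q^{-2}. \tag{5}$$

*Subcase (b): $v\ge1$.* Also assign the cell the least dyadic $z\ge1$ with $\varphi(b')\le z\rho\theta$. Then $z\le2v$ and $z\rho\theta\le1$, and $W\lesssim1/(\rho\theta z^2)$ on the cell. The cells with a given pair $(v,z)$ form a run.

Suppose first that $uh\le z\rho\theta/2$. Then $\varphi(b)\le2z\rho\theta$. Take $w=\min(1,2z\rho\theta)$, so that $m\gtrsim Q(\theta/z)^{1/4}$. Multiplying (3) by $1/(\rho\theta z^2)$, the run contributes
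$$\lesssim v^{-1/3}z^{-1/2}\tau^{1/2}Q^{-4/3}+\frac{vh^2}{\theta z^2}+\frac{z^{1/2}}{vQ^2}. \tag{6}$$

Suppose instead that $uh>z\rho\theta/2$. Between the first and last cells of the run, $\varphi$ has slope at least $u$ and stays below $2uh$. So the run has length at most $4h$. On the whole run $\varphi\le4uh$, and rounding up to a dyadic level gives $\hat\varphi\le8uh$. The contribution is again covered by the middle term of (6).

Finally, sum (5) over $v<1$, and sum (6) over $1\le v\le2\theta/(\rho\tau)$ and $1\le z\le2v$. Each block contributes
$$\lesssim\tau^{1/2}\Big(Q^{-4/3}+\frac1{\rho Q^2}\Big)+Q^{-2}.$$
Summing over blocks, and using $1/\rho\lesssim1+1/r$ and $Q^{-2}\log Q\lesssim Q^{-4/3}$, completes the proof. $\square$

## 6 Lower Bounds on Area Error

Each lower bound exhibits two inputs with identical exact tables. By the triangle inequality, any estimator errs on one of them by at least half the distance between their curves. For a randomized estimator this holds in expectation. We add $0$ and $1$ to $A$ free of charge.

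### 6.1 Curves with Identical Tables

**Lemma 6.1.** *Let $\varphi_0,\varphi_1:[0,1]\to[0,1]$ be continuous, strictly increasing and zero at $0$. Suppose that*
$$|\varphi_1(b)-\varphi_0(b)|\le\tfrac12\operatorname{dist}(\varphi_0(b),A)\quad\text{for all }b\in B. \tag{7}$$
*Then $\varphi_0$ and $\varphi_1$ arise from two inputs with identical exact tables. If all their slopes lie in $[1/4,1]$, the four distribution functions can be taken $16$-Lipschitz.*

*Proof.* Set $g(a)=a$ for $a\in A$ and $g(\varphi_0(b))=\varphi_1(b)$ for $b\in B$. By (7) this is well defined, and the difference quotient of $g$ between a point of $A$ and a distinct point of $\varphi_0(B)$ lies in $[1/2,3/2]$. Between two points of $\varphi_0(B)$ the quotient is positive, and it is at most $4$ under the slope condition. Linear interpolation extends $g$ to an increasing homeomorphism of $[0,1]$.

Let $R_i$ be the inverse of $\varphi_i$, extended by the value $1$. Define
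$$F_0(s)=1-s,\qquad F_1(s)=g(1-s),\qquad T_i=R_i\circ F_i .$$
Input $i$ has curve $\varphi_i$. Both inputs have $q^-(a)=1-a$ and $q^+(b)=1-\varphi_0(b)$. Under the slope condition, $g$ and $R_i$ are $4$-Lipschitz. $\square$

### 6.2 Optimality of the Rates

**Theorem 6.2 (ROC lower bound).** *For any $M$ negative and $N$ positive levels and any estimator, some input with a concave ROC curve and $16$-Lipschitz distribution functions has*
$$\mathrm{AE}_{\rm ROC}\gtrsim(MN)^{-2/3}+M^{-2}+N^{-2}.$$

*Proof.* We replace arcs of a parabola by chords wherever the grid cannot detect the change.

Let $k=\min\{2M,2N,\lceil(MN)^{1/3}\rceil\}$, and let $\varphi_0(t)=ct+t^2/4$ with $c\in[1/4,1/2]$. Cut $[1/2,1]$ into $k$ equal open intervals. On such an interval $J=(t_1,t_2)$, the chord exceeds $\varphi_0$ by
$$\tfrac14(t-t_1)(t_2-t)\le d:=\frac1{64k^2}.$$

Call $J$ *exposed* if some $(b,a)\in B\times A$ has $b\in J$, $a\in\varphi_0(J)$ and $|a-\varphi_0(b)|\le2d$. At most $\min(M,N)$ intervals are exposed. For uniformly random $c$, a given pair exposes an interval with probability at most $32d=1/(2k^2)$. So for some $c$, the number of exposed intervals is at most
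$$\min\{M,\,N,\,MN/(2k^2)\}\le k/2.$$

Fix this $c$. Obtain the convex function $\varphi_1$ from $\varphi_0$ by using the chord on every unexposed interval. Let $b\in B$ lie in an unexposed $J$. Its displacement is at most $d$, which is at most half the distance from $\varphi_0(b)$ to any level inside $\varphi_0(J)$. The displacement is also at most
$$\tfrac18\operatorname{dist}(b,\partial J)\le\tfrac12\operatorname{dist}(\varphi_0(b),\partial\varphi_0(J)),$$
which handles the levels outside $\varphi_0(J)$. Thus (7) holds.

All slopes lie in $[1/4,1]$, so Lemma 6.1 applies. Each replacement changes the area by $1/(192k^3)$, so $\int|\varphi_1-\varphi_0|\ge1/(384k^2)$. $\square$

**Theorem 6.3 (PR lower bound).** *Let $0<r\le1$. For any $Q$ levels per class, possibly depending on $r$, and any estimator, some input with a concave ROC curve has*
$$\mathrm{AE}_{\rm PR}\gtrsim Q^{-4/3}+\min\Big\{\frac1Q,\frac1{rQ^2}\Big\}.$$

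*Proof.* For the first term, apply the preceding construction to the negative levels $\{a/r:a\in A,\ a\le r\}\cup\{0,1\}$. The curves $r\varphi_0$ and $r\varphi_1$ then satisfy (7) for $A$. Their precisions $t/(t+\varphi_i)$ differ by at least $|\varphi_1-\varphi_0|/8$ on $[1/2,1]$, which gives $\Omega(Q^{-4/3})$.

For the second term, put $h=1/(4(Q+1))$ and choose $(t_0,t_0+h)\subset[1/4,1/2]$ disjoint from $B$. Let
$$\varphi_0(t)=\tfrac12\big(rt+(t-t_0-h/2)_+\big),$$
and let $\varphi_1$ replace $\varphi_0$ by its chord on that interval. The two functions agree on $B$, so (7) holds.

On $[t_0+h/4,\,t_0+h/2]$, their difference is $\Delta=(t-t_0)/4\ge h/16$. The precisions there differ by
$$\frac23\cdot\frac{\Delta}{3rt/2+\Delta}\gtrsim\min(1,h/r).$$
Integrating gives $\Omega(\min\{h,h^2/r\})$. $\square$

### 6.3 Where the 1/Q Barrier Persists

**Theorem 6.4.** *Every estimator has worst-case $\mathrm{AE}_{\rm ROC}=\Omega(1/Q)$ in each of the following settings.*

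1. *The curve is concave, and each class uses $Q\ge3$ evenly spaced levels from $0$ to $1$.*
2. *Each class uses any $Q$ levels, but the curve need not be concave.*
3. *The curve is concave and $F$ is known, but the positives are split equally between two holders, each reporting its own quantiles at any $Q$ levels.*

*Proof.* (1) Let $h=1/(Q-1)$, and take
$$\varphi_0(t)=\max(t/2,\ t-h/2),\qquad\varphi_1(t)=\max(3t/4,\ t-h/4).$$
At every level $b>0$, the value $\varphi_0(b)$ is at distance $h/2$ from $A$, and the displacement is $h/4$. Lemma 6.1 applies, and the area between the curves is at least $h/8$.

(2) Take $\varphi_0(t)=t/2$ and $\varphi_1(t)=t/2+\frac14\operatorname{dist}(t,B\cup\{0,1\})$. These agree on $B$. By the Cauchy–Schwarz inequality, the area between them is at least $1/(16(Q+1))$.

(3) Take $F(s)=1-s$, and write the holders' true positive rates $T_1,T_2$ as functions of $f=1-s$. The ROC curve is $R=(T_1+T_2)/2$. Let $\eta=1/(60(Q+1))$. Choose $c_i\in[1/3,2/3]$ at distance at least $10\eta$ from every level of holder $i$.

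Starting at $f=0$, let the holders rise in turn, each staying constant while the other moves:

| Piece | Holder | Rise | Slope |
|---|---|---|---|
| 1 | $T_2$ | $0\to c_2$ | 8 |
| 2 | $T_1$ | $0\to c_1$ | 6 |
| 3 | $T_2$ | $c_2\to1$ | 4 |
| 4 | $T_1$ | $c_1\to1$ | 2 |

The pieces have total length at most $3/4$. The slopes of $R$ are $4,3,2,1,0$, so $R$ is concave. Let $[f_1,f_2]$ be the second piece, which has length at least $1/18$.

For the second input, change the slope of $T_2$ by $+2$ on $[f_1,f_1+\eta]$ and by $-2$ on $[f_2,f_2+\eta]$. Change the slope of $T_1$ by $-2$ on $[f_2-\eta,f_2]$ and by $+2$ on $[f_2,f_2+\eta]$. Both functions remain nondecreasing.

Wherever $T_i$ changes, its old and new values lie within $6\eta$ of $c_i$, so the tables are unchanged. The new $R$ still has slopes $4,3,2,1,0$ in that order, and it is higher by $\eta$ on $[f_1+\eta,f_2-\eta]$. The area between the two curves is $\Omega(\eta)$. $\square$

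## 7 Discussion

**Sampling and Privacy Noise.** Empirical ROC curves are rarely concave, but Theorem 5.3 needs concavity only for the population curve. Suppose each table is computed from at least $n$ independent examples, with expected maximum rank error $\beta_0$ relative to the sample. This covers differentially private quantile routines. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], the expected ROC Area Error against the population curve is $O(Q^{-4/3}+\beta_0+n^{-1/2})$. The discretization error thus reaches the sampling error at $Q\approx n^{3/8}$, compared with $Q\approx n^{1/2}$ for even spacing.

**Extension to Tied Scores.** Attach an independent uniform tie-breaker to each score, and order the pairs lexicographically. This removes atoms and preserves the linearly interpolated ROC curve. A quantile becomes a score together with a fraction of its atom, which each holder can compute alone. Algorithm 1 only compares quantiles, so it applies unchanged.

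**Limitations.** The results are asymptotic. We have not optimized constants or run experiments, and we claim no advantage at any particular $Q$.

The results also concern class-wide tables. By Theorem 6.4(3), a class spread over several clients must in general be aggregated before its table is formed. If that is done with the histograms of [17], their resolution enters through $\beta$, and our bounds do not reduce their size.

Finally, parties who can interact may evaluate both classes at common, adaptively chosen thresholds. Classical polygonal approximation then gives $O(Q^{-2})$ for concave ROC curves [12].

## 8 Conclusion

Two quantile tables can determine a concave ROC curve more accurately than either table determines its own distribution. With suitably uneven levels, the optimal Area Error is $\Theta(Q^{-4/3})$, attained by a convex hull. For the PR curve, the optimal error is $\Theta(Q^{-4/3})$ when $Q^{-2/3}\le r\le1$, it is $\Theta(1/(rQ^2))$ when $1/Q\le r\le Q^{-2/3}$, and it is $\Theta(1/Q)$ for smaller $r$. The best leading constants, and the rates under stronger shape restrictions, remain open.
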